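# On the complexity of unbiased coordinate methods for sparse quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quadratic problems with at most $s\ge4$ nonzero entries per matrix row, condition number at most $\kappa$, and a solution of bounded l1-norm. The methods considered change one active coordinate per step and move along the antigradient on average. If nonnegative step sizes are fixed in advance, the best dimension-free number of steps for mean error $\varepsilon$, over all adaptive sampling rules, is $\varepsilon^{-\max\{1,\gamma\}+o(1)}$, where $\gamma=\frac{\kappa-1}{2}\big(\frac{s-1}{2\sqrt{s-2}}-1\big)$. For adaptive step sizes and large $\kappa$ we prove a weaker lower bound for the last iterate. We also show that the restarted scheme of Anikin, Gasnikov and Gornov can need $n^{\Omega(\sqrt s)}$ iterations in dimension $n$, with $\kappa=3$ and any sufficiently large $s\le\sqrt n/1000$.

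**Keywords:** huge-scale optimization, sparsity, importance sampling, lower bounds.

## 1. Introduction

Three methods for sparse quadratic minimization were proposed in [1]. Two of them, gradient descent in the l1-norm and the Frank–Wolfe method, choose a coordinate greedily. The third draws a coordinate with probability proportional to the absolute value of the partial derivative, which gives an unbiased estimate of the gradient. All three are intended for problems with a sparse matrix and a solution $x^*$ of small l1-norm. On such problems the Frank–Wolfe method needs $O(1/\varepsilon)$ iterations, whatever the dimension and the condition number [1, 2]. Can the third method do as well, perhaps with other probabilities and step sizes? This note shows that it cannot in terms of mean error, and for steps fixed in advance it finds the exact loss.

In Section 2 we determine the dimension-free complexity exponent of unbiased coordinate methods with steps fixed in advance. It has order $\kappa\sqrt s$. For example, with $s=11$ and $\kappa=100$ the optimal number of steps is $\varepsilon^{-33+o(1)}$. The lower bounds for randomized coordinate methods in [3, 4] assume a fixed sampling distribution. Ours allows the distribution to depend on the whole history and on the problem itself.

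In Section 3 we let the step sizes be adaptive too, as in the importance sampling schemes of [5]. For large $\kappa$ the exponent for the last iterate is then at least of order $\sqrt\kappa\ln s$. Without a bound on $\kappa$, no dimension-free rate better than $\ln^{-5/2}N$ is possible.

In Section 4 we turn to the particular restarted scheme of [1], for which $O(n\kappa)$ iterations per restart are stated there. That estimate does not hold. Already for $\kappa=3$ the worst case is $n^{\Theta(\sqrt s)}$ iterations, with high probability.

The main examples satisfy both conditions under which [1] expects its methods to be at their best:

1) the matrix has at most $s\ll\sqrt n$ nonzero entries in each row and column;

2) the solution has at most four nonzero components, so $\|x^*\|_1\le2\|x^*\|_2$.

Related results on Monte Carlo methods for $Ax=b$, and the limits of our statements, are discussed in the Appendix.

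## 2. Unbiased descent with step sizes fixed in advance

Consider the problem

$$f(x)=\tfrac12\langle Ax,x\rangle-\langle b,x\rangle\to\min_{x\in\mathbb R^n}. \tag{1}$$

Fix $s\ge4$, $0<\mu<L$ and $R>0$. Let $\mathcal Q$ be the class of problems (1), of all dimensions, in which $A$ is symmetric, $\mu I\preceq A\preceq LI$, each row has at most $s$ nonzero entries, and $\|x^*\|_1\le R$. Put

$$\kappa=\frac L\mu,\qquad q=s-2,\qquad \nu=\frac{(L-\mu)(q+1)}{4\sqrt q}-\frac{L+\mu}2 .$$

Call coordinate $i$ *active* at $x$ if $x_i\ne0$ or $\partial f(x)/\partial x_i\ne0$. An *unbiased method* is a process

$$x^0=0,\qquad x^{k+1}=x^k-v^k,\qquad E_kv^k=h_k\nabla f(x^k). \tag{2}$$

Here $E_k$ is the expectation given the past. The vector $v^k$ has finite second moment and at most one nonzero component, which is active at $x^k$. Its law may depend arbitrarily on the past and on $A$, $b$. The rule of [1] is the special case

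$$v^k=h_k\|\nabla f(x^k)\|_1\operatorname{sign}\Big(\frac{\partial f(x^k)}{\partial x_i}\Big)e_i\quad\text{with probability}\quad\frac{|\partial f(x^k)/\partial x_i|}{\|\nabla f(x^k)\|_1}. \tag{3}$$

Throughout, $z^k=x^k-x^*$ and $g^k=Az^k=\nabla f(x^k)$.

In this section the steps $h_k\ge0$ are nonrandom. The output is $y=\sum_{l=0}^Nw_lx^l$ with nonrandom weights $w_l\ge0$ of sum one. Let $N(\varepsilon)$ be the least $N$ for which every problem in $\mathcal Q$ admits such a method with $Ef(y)-f(x^*)\le\varepsilon$.

**Theorem 1.** *For fixed $s\ge4$, $\mu<L$ and $R$,*

$$\lim_{\varepsilon\to0}\frac{\ln N(\varepsilon)}{\ln(1/\varepsilon)}=\max\{1,\gamma\},\qquad \gamma=1+\frac\nu\mu=\frac{\kappa-1}2\Big(\frac{s-1}{2\sqrt{s-2}}-1\Big).$$

**Proof of the lower bound.** Take $A=\mu I$ and let $x^*$ have $2N$ components equal to $R/(2N)$. Since $y$ has at most $N$ nonzero components, its error is at least $\mu R^2/(8N)$. This gives the exponent 1. So assume $\nu>0$, and by scaling let $R=2$.

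Take two disjoint balls of radius $2N+1$ in the $(q+1)$-regular tree, with centers $o,o'$ and joint adjacency matrix $B$. Set

$$A=\frac{L+\mu}2I-\frac{L-\mu}{4\sqrt q}B,\qquad x^*=-e_o-e_{o'}.$$

By Kesten's theorem [6], the adjacency operator of the infinite tree has norm $2\sqrt q$, and its spectral measure at a vertex has positive density on $(-2\sqrt q,2\sqrt q)$. Hence the problem belongs to $\mathcal Q$. Let $\sigma$ be the corresponding spectral measure on $[\mu,L]$, and let $\|\cdot\|_\sigma$ be the norm of $L_2(\sigma)$. If $\deg P\le N$ and vertex $i$ is within distance $N$ of a center, then

$$\|P(A)e_i\|_2=\|P\|_\sigma. \tag{4}$$

Only active coordinates change, so $z^k$ is supported within distance $k$ of the centers. Let $S(z)$ and $S'(z)$ be the sums of the components of $z$ in the two trees. Away from the leaves the columns of $A$ sum to $-\nu$. Also $S(v^k)S'(v^k)=0$, because a step touches only one tree. Therefore

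$$ES(z^k)=\prod_{j<k}(1+\nu h_j),\qquad E\big[S(z^k)S'(z^k)\big]=\prod_{j<k}(1+2\nu h_j)\ge1. \tag{5}$$

Define

$$P_k(\lambda)=\sum_{l\ge k}w_l\prod_{k\le j<l}(1-h_j\lambda),\qquad \xi^k=v^k-h_kg^k,\qquad \delta^2=E\|y-x^*\|_2^2 .$$

In the first tree $y-x^*$ has at most $N+1$ nonzero components. So (5) gives

$$P_0(-\nu)=ES(y-x^*)\le\sqrt{N+1}\,\delta. \tag{6}$$

It remains to show that $P_0(-\nu)$ is large. The difficulty is that long steps, such as Chebyshev steps, have not been excluded. We control them through their noise.

The terms of the expansion $y-x^*=P_0(A)z^0-\sum_kP_{k+1}(A)\xi^k$ are orthogonal in mean square. Let $G,G'$ be the l1-norms of $g^k$ on the two trees, and write $P=P_{k+1}$. By (4),

$$E_k\|P(A)v^k\|_2^2=\|P\|_\sigma^2\,E_k\|v^k\|_1^2\ge\|P\|_\sigma^2h_k^2(G+G')^2,$$

$$\|P(A)g^k\|_2^2\le\|P\|_\sigma^2(G^2+G'^2).$$

Thus $E_k\|P(A)\xi^k\|_2^2\ge2h_k^2\|P\|_\sigma^2GG'$. Since $GG'\ge\nu^2S(z^k)S'(z^k)$, it follows from (5) that

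$$\|P_0\|_\sigma\le\delta,\qquad \nu h_k\|P_{k+1}\|_\sigma\le\delta\quad(0\le k<N). \tag{7}$$

Fix $\eta\in(0,1/L)$ and $\mu'\in(\mu,L)$. The constants $c,C>0$ below depend only on these numbers and on $s,\mu,L$. Let $k_1<\dots<k_p$ be the indices with $h_k>\eta$, and put $k_0=-1$, $k_{p+1}=N$. For $0\le m\le p$ define

$$H_m(\lambda)=\sum_{k_m<l\le k_{m+1}}w_l\prod_{k_m<j<l}(1-h_j\lambda),\qquad W_m=H_m(0).$$

Then

$$P_{k_m+1}=H_m+\Big(\prod_{k_m<j<k_{m+1}}(1-h_j\lambda)\Big)(1-h_{k_{m+1}}\lambda)P_{k_{m+1}+1},$$

where the last term is absent for $m=p$. On $[\mu,L]$ the product in parentheses lies in $[0,1]$, and $|1-h\lambda|\le(\eta^{-1}+L)h$ for $h>\eta$. So (7) yields $\|H_m\|_\sigma\le C\delta$. The polynomial $H_m$ is nonnegative and nonincreasing on $[0,L]$, and $\sigma([\mu,\mu'])>0$. Hence $H_m(\mu')\le C\delta$.

Put $\beta=-\ln(1+\nu\eta)/\ln(1-\mu'\eta)$. The concave function $\ln(1+\nu h)+\beta\ln(1-\mu'h)$ vanishes at $0$ and $\eta$. Therefore $1+\nu h\ge(1-\mu'h)^{-\beta}$ on $[0,\eta]$. If $W_m>0$, Jensen's inequality gives

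$$P_0(-\nu)\ge(1+\nu\eta)^mH_m(-\nu)\ge(1+\nu\eta)^mW_m^{1+\beta}H_m(\mu')^{-\beta}.$$

Let $r=(1+\nu\eta)^{-1/(1+\beta)}$. Since $\sum_mW_m=1$, some $m$ has $W_m\ge(1-r)r^m$. Consequently $P_0(-\nu)\ge c\delta^{-\beta}$.

Together with (6) and $\delta^2\le2\varepsilon/\mu$, this gives $N+1\ge c\varepsilon^{-1-\beta}$. Finally, $\beta\to\nu/\mu$ as $\eta\to0$ and $\mu'\to\mu$. ∎

For the upper bound we first check that no matrix of the class spreads vectors faster than the tree. The argument uses Carne's expansion in Chebyshev polynomials [7].

**Lemma 1.** *For a problem in $\mathcal Q$ and $0\le h\le1/L$, we have $\|(I-hA)^K\|_{1\to1}\le4e^{\nu hK}$.*

**Proof.** Write $A=\frac{L+\mu}2I-\frac{L-\mu}2D$, so that $\|D\|_2\le1$. In the Chebyshev expansion

$$\Big(1-h\frac{L+\mu}2+h\frac{L-\mu}2t\Big)^K=\sum_jc_jT_j(t)$$

all $c_j$ are nonnegative, since this is true for each power of $t$. The graph of $A$ has degrees at most $q+1$. So a column of $T_j(D)$ has at most $3q^j$ nonzero entries, and its 2-norm is at most one. Its 1-norm is therefore at most $\sqrt3\,q^{j/2}\le4T_j\big(\frac{q+1}{2\sqrt q}\big)$. Summation gives $4(1+\nu h)^K$. ∎

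**Proof of the upper bound.** Let $R=1$. Put $\Lambda=\sqrt sL$, which bounds $\|A\|_{1\to1}$. Fix $\Delta>0$ and integers $K\ge M\ge1$ with $K\ge L\Delta$. The method repeats the following cycle.

1. *Thinning.* At the current point $x$ put $X=\|x\|_1$ and $t=X/M$. Independently replace each component with $0<|x_i|<t$ by $t\operatorname{sign}x_i$ with probability $|x_i|/t$, and by zero otherwise. These are steps (2) with $h_k=0$. Call the result $x'$.
2. *Descent.* Make $K$ steps (3) with $h=\Delta/K$. Call the result $x''$.

Now $C$ denotes constants depending only on $s,\mu,L,\Delta$. Condition on $x$. The variable $X'=\|x'\|_1$ is a sum of independent terms in $[0,X]$ with total mean $X$. Hence

$$E\|x'-x\|_2^2\le X^2/M,\qquad EX'^2\le2X^2,\qquad EX'^3\le5X^3. \tag{8}$$

If $X>0$, the vector $x'$ has at most $MX'/X$ nonzero components. If $X=0$, then $x'=0$.

Write $x''-x^*=(I-hA)^K(x'-x^*)+\xi$. Given $x'$, the vector $\xi$ has mean zero. A step (3) satisfies $\|v^k\|_1\le h\Lambda\|z^k\|_1$ and $E_k|v^k|\le h|A||z^k|$, with absolute values taken entrywise. So, given $x'$,

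$$\|\xi\|_1\le2e^{\Lambda\Delta}(X'+1),\qquad E\|\xi\|_2^2\le\frac{(\Lambda\Delta)^2e^{2\Lambda\Delta}(X'+1)^2}K,\qquad E|\xi|\le2e^{\Delta|A|}(|x'|+|x^*|). \tag{9}$$

Let $\Omega$ be the $\rho$-neighborhood of the support of $x'$ in the graph of $A$. It is at most $s^\rho$ times larger than that support. On $\Omega$ we use $\|\xi_\Omega\|_1^2\le|\Omega|\,\|\xi\|_2^2$. Outside $\Omega$, the last bound in (9) gives

$$E\|\xi_{\Omega^c}\|_1\le2\omega_\rho X'+2e^{\Lambda\Delta},\qquad \omega_\rho=\sum_{j>\rho}\frac{(\Lambda\Delta)^j}{j!},$$

and multiplying by the first bound in (9) estimates $E\|\xi_{\Omega^c}\|_1^2$. Averaging over $x'$ by (8), we obtain

$$E\|\xi\|_1^2\le C\Big(\frac{s^\rho M}K+\omega_\rho\Big)(X+1)^2+C(X+1).$$

Choose $\rho$, and then a constant integer ratio $K/M\ge L\Delta$, so that the coefficient of $(X+1)^2$ is at most one. Put $\Theta=7e^{\Delta\max\{\nu,0\}}$. Lemma 1, (8) and Minkowski's inequality give $E\|x''\|_1^2\le(\Theta X+C)^2$. Moreover,

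$$E\|x''-x^*\|_2^2\le e^{-2\mu\Delta}\|x-x^*\|_2^2+C(X+1)^2/M .$$

Thus $E\|x\|_1^2\le C\Theta^{2j}$ after $j$ cycles, and after $T$ cycles

$$E\|x-x^*\|_2^2\le e^{-2\mu\Delta T}+C\Theta^{2T}/M .$$

Take $T=\lceil\ln(L/\varepsilon)/(2\mu\Delta)\rceil$ and $M=\lceil CL\Theta^{2T}/\varepsilon\rceil$. The mean error in $f$ is then at most $\varepsilon$.

The support never exceeds $TK$, so each thinning can be padded with zero steps to the fixed length $TK$. The total number of steps is

$$T(T+1)K=O\big(\varepsilon^{-\max\{1,\gamma\}-\ln7/(\mu\Delta)}\ln^2(1/\varepsilon)\big).$$

Since $\Delta$ is arbitrary, the theorem follows. ∎

Thinning is needed only to reach the exact exponent. A single descent from zero with $\Delta=\ln(L/\varepsilon)/(2\mu)$ has exponent at most $1+\kappa\sqrt s$, by (9). So the unmodified rule (3), with its best schedule, also has an exponent of order $\kappa\sqrt s$ whenever $\kappa\ge2$.

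## 3. Unbiased descent with adaptive step sizes

Now let $h_k$ in (2) be any real function of the past. The output is $x^N$. Stopping rules are included, since the method may take $h_k=0$ and $v^k=0$. Put

$$\theta=\operatorname{arcosh}\frac{\kappa+3}{\kappa-1}\le\sqrt{\frac8{\kappa-1}},\qquad J=\lceil\log_q(N+1)\rceil .$$

**Theorem 2.** *Suppose $s\ge4$ and $\theta\le\frac14\ln q$. For every $N\ge1$ there is a problem in $\mathcal Q$, whose solution has two nonzero components, on which every unbiased method satisfies*

$$Ef(x^N)-f(x^*)\ge\frac{\mu R^2e^{-J\theta}}{8\sqrt{J+1}}. \tag{10}$$

*For each $H\ge1$ there is also such a problem of dimension $O(s^2\kappa^4H^4N^6)$ on which (10) holds for every unbiased method with $\max_{k\le N}E\|z^k\|_2^2\le HR^2$.*

**Proof.** Take a rooted tree of depth $D$ in which each inner vertex has $q$ children. Add an isolated coordinate, numbered $0$, with $A_{00}=\mu$. Put $\tau=(L-\mu)/4$. On the edges of the tree let $A_{ij}=-\tau/\sqrt q$. On its vertices let $A_{ii}=(L+\mu)/2$, reduced by $\tau e^{-\theta}$ at the root.

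Summing $2|x_ix_j|/\sqrt q\le x_i^2/q+x_j^2$ over parents $i$ and children $j$ shows that $\mu I\preceq A\preceq LI$. Let $x^*$ equal $R/2$ at the root and at coordinate $0$, and zero elsewhere.

Define $\varphi_i=(e^\theta/\sqrt q)^j$ for a vertex $i$ of depth $j$, and $\varphi_0=0$. Since $(L+\mu)/2+\mu=2\tau\cosh\theta$, the vector $(A+\mu I)\varphi$ vanishes except at the leaves. There it equals $\tau e^\theta(e^\theta/\sqrt q)^D\le\tau q^{-(D-1)/4}$.

Consider $\Phi(z)=z_0\langle\varphi,z\rangle$. It is affine in each coordinate separately, and $\Phi(z^0)=R^2/4$. A step changes only one coordinate, so for any $h_k$

$$E_k\Phi(z^{k+1})-\Phi(z^k)=-h_kz_0^k\,\langle(A+\mu I)\varphi,z^k\rangle. \tag{11}$$

For the first assertion take $D=N+1$. The iterates never reach the leaves, so $E\Phi(z^N)=R^2/4$.

For the second, note that $\mu|h_k|\,\|z^k\|_2^2\le|E_k\langle v^k,z^k\rangle|$, and the mean of the right side is at most $2HR^2$. At most $N$ leaves carry nonzero values. Hence the total mean change in (11) is at most $\frac\kappa4q^{-(D-1)/4}N^{3/2}HR^2$ in absolute value. This is at most $R^2/8$ for the least $D$ with $q^{D-1}\ge(2\kappa H)^4N^6$, which gives the stated dimension.

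In both cases $E\Phi(z^N)\ge R^2/8$. The entries of $\varphi$ decrease with depth, so their squares on any $N+1$ vertices sum to at most

$$\sum_{j<J}e^{2j\theta}+(N+1)q^{-J}e^{2J\theta}\le(J+1)e^{2J\theta}.$$

Therefore $\Phi(z^N)\le\frac12\sqrt{J+1}\,e^{J\theta}\|z^N\|_2^2$, and (10) follows. ∎

Under the assumptions of Theorem 2, the dimension-free exponent is thus at least $\sqrt{(\kappa-1)/8}\,\ln(s-2)$. The second assertion applies with $H=\kappa$ to every method for which $Ef(x^k)\le f(x^0)$.

If no lower bound on $\mu$ is imposed, as in the analysis of the two greedy methods of [1], take $s=4$ and $\kappa=1+8J^2$. For $N\ge32$, (10) becomes

$$Ef(x^N)-f(x^*)\ge\frac{cLR^2}{\ln^{5/2}N}$$

with an absolute constant $c>0$. The Frank–Wolfe method has error $O(LR^2/N)$ on the same problem. We do not know whether adaptive steps can actually lower the exponent of Theorem 1.

## 4. Randomized gradient descent with restarts

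We return to the scheme of [1] and follow its numbering of the iterates. It starts at $x^1=0$, uses rule (3) with $h_k=2/(\mu(k+1))$, and restarts once

$$\|\nabla f(y^N)\|_1^2\le\tfrac12\|\nabla f(x^1)\|_1^2,\qquad y^N=\frac2{N(N+1)}\sum_{k=1}^Nkx^k. \tag{12}$$

Its analysis rests on the inequality of [8],

$$Ef(y^N)-f(x^*)\le\frac{2\max_{k\le N}E\|g^k\|_1^2}{\mu(N+1)}. \tag{13}$$

To deduce $N=O(n\kappa)$, one needs the maximum in (13) to be comparable with $\|g^1\|_1^2$. It can be far larger, and this happens on typical runs.

**Theorem 3.** *There are absolute constants $c,C,s_0>0$ with the following properties.*

*(a) If $s_0\le s\le\sqrt n/1000$, there is a problem (1) of dimension $n$ with at most $s$ nonzero entries per row, $\mu=\lambda_{\min}(A)=1$, $\lambda_{\max}(A)\le3$, and four nonzero components in $x^*$, on which, with probability at least $0.9$, test (12) fails for all $N\le n^{c\sqrt s}$.*

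*(b) For any problem (1) with $n\ge2$, at most $s$ nonzero entries per row and $\mu I\preceq A\preceq3\mu I$, test (12) holds at $N=\lceil n^{C\sqrt s}\rceil$ with probability at least $0.9$.*

**Proof of (a).** Put $d=s-1$, $p=\sqrt d$ and $m=\lfloor(n-1)/8\rfloor$. Below, $o(1)$ refers to $s\to\infty$ and is uniform in $n$.

*The matrix.* Join two sets of $m$ vertices by $d$ independent random perfect matchings, and merge multiple edges. Fix a set of $j\le m/(64d)$ vertices on one side and expose its $dj$ edges in turn. Each reaches an already seen vertex with probability at most $2dj/m$. So the set has fewer than $3dj/4$ neighbors with probability at most $(32dj/m)^{dj/4}$. For large $d$,

$$\sum_{1\le j\le m/(64d)}2\Big(\frac{em}j\Big)^j\Big(\frac{32dj}m\Big)^{dj/4}\le2\sum_{j\ge1}\big(64ed\,2^{-d/4}\big)^j<1 .$$

Fix a graph with no such poorly expanding set.

By [9], a bipartite graph with degrees at most $d$ has a signed adjacency matrix $B$ with $\|B\|_2\le2\sqrt{d-1}$. Let $A$ consist of four copies of $2I+B/(2p)$ and an identity block that completes the dimension to $n$. The identity block is never touched. Let $x^*$ equal one at the same vertex of each copy, and zero elsewhere.

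We use the l1-norm estimate for expanders from [10], whose proof is unaffected by signs. Let $z$ have at most $m/(64d)$ nonzero components, listed in decreasing order of absolute value. Let $n_i$ count the neighbors of the $i$-th vertex that are not neighbors of earlier ones. Then $\|Bz\|_1\ge\sum_i(2n_i-d)|z_i|$. Since $\sum_{i\le j}n_i\ge3dj/4$, summation by parts gives $\|Bz\|_1\ge d\|z\|_1/2$.

The vector $z^k$ has at most $k+3$ nonzero components. Put

$$u_k=\|z^k\|_1,\qquad t_k=\|v^k\|_1=\frac{2\|g^k\|_1}{k+1},\qquad k_0=\lceil d^{3/5}\rceil,\qquad k_1=\Big\lfloor\frac m{64d}\Big\rfloor-3 .$$

Our assumptions give $k_1\ge1000d$ and $k_1/k_0\ge n^{1/5}$. For $k\le k_1$,

$$\frac p5u_k\le\|g^k\|_1\le pu_k,\qquad \frac p{5k}u_k\le t_k\le\frac{2p}ku_k. \tag{14}$$

The upper bounds hold for all $k$. On the events considered below $z^k$ never vanishes.

Call step $k$ *bad* if its coordinate $i$ satisfies $|z_i^k|>\frac14\min\{t_k,u_k\}$, and *good* otherwise. A good step gives $u_{k+1}\ge u_k+t_k/2$. Every step gives $u_{k+1}\ge|u_k-t_k|$. Since $\sum_i|g_i^k||z_i^k|\le3\|z^k\|_2^2$, Markov's inequality and (14) yield, for $k\le k_1$,

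$$\Pr\nolimits_k(\text{bad})\le\max\{300r_k,\,60/p\},\qquad r_k:=\frac{k\|z^k\|_2^2}{du_k^2}\le\frac kd. \tag{15}$$

*The first $k_0$ steps.* By (15), each is bad with conditional probability $O(d^{-2/5})$. So with probability $1-o(1)$ at most $d^{1/4}$ of them are bad, and no two bad steps are consecutive. We work on this event.

We have $u_2\ge(p/5-1)u_1$, and $u_{k+1}\ge2u_k$ for all $k\le p/15$. We claim that a later bad step gives $u_{k+1}\ge u_k/55$. This is clear if $t_k/u_k\notin[\frac12,2]$. Otherwise (14) gives $t_{k-1}/u_{k-1}\in[\frac1{20},40]$. The good step $k-1$ left absolute value at least $\frac34t_{k-1}$ in its own coordinate, and l1-norm at least $\frac34u_{k-1}$ in the others. Step $k$ leaves one of these two parts intact. Since $u_k\le u_{k-1}+t_{k-1}$, the claim follows.

Hence $u_k\ge2^{p/20}$ for $p/15<k\le k_0$, and $\sum_{k=2}^{k_0}u_k^{-1}=o(1)$.

*Growth up to step $k_1$.* Let $T$ be the first $k\ge k_0$ with $r_k>1/3000$, or $k_1$ if that comes earlier. Fix $j\ge k_0$ and put $\lambda=j/(100p)\ge1$. For $j\le k<T$, step $k$ is bad with probability at most $0.1$, and $a=t_k/u_k$ satisfies $\lambda a\le1/50$. Therefore

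$$E_k\Big(\frac{u_{k+1}}{u_k}\Big)^{-\lambda}\le0.9\Big(1+\frac a2\Big)^{-\lambda}+0.1(1-a)^{-\lambda}\le1-\frac{\lambda a}3\le e^{-\lambda p/(15k)} .$$

So $(u_kk^{-p/15})^{-\lambda}$, started at $j$ and stopped at $T$, is a supermartingale. It ever exceeds $2^\lambda$ times its initial value with probability at most $2^{-\lambda}$. Since $\sum_{j\ge k_0}2^{-j/(100p)}=o(1)$, with probability $1-o(1)$

$$u_k\ge\tfrac12(k/j)^{p/15}u_j\qquad\text{for all }k_0\le j\le k\le T. \tag{16}$$

Next we show that $T=k_1$. Put $\zeta_k=\langle v^k,z^k\rangle-E_k\langle v^k,z^k\rangle$. The subtracted term is nonnegative, so

$$\|z^{k+1}\|_2^2\le\|z^k\|_2^2+t_k^2-2\zeta_k .$$

Let $\omega_k=\max_{k_0\le j\le k}du_j^2/j$. For $k_0\le k<T$, (14) and $r_k\le1$ give

$$E_k\zeta_k^2\le t_k^2\,\frac{3\|z^k\|_2^3}{\|g^k\|_1}\le60\,\omega_k^2k^{-3/2}.$$

By Doob's inequality, with probability $1-o(1)$ all partial sums of $\zeta_k/\omega_k$ over $k_0\le k<T$ are at most $d^{-1/10}$ in absolute value. As $\omega_k$ is nondecreasing, summation by parts gives $|\sum\zeta_k|\le2\omega_Td^{-1/10}$. From (14) and (16),

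$$\omega_T\le\frac{4du_T^2}T,\qquad \|z^{k_0}\|_2^2\le\frac{4k_0u_T^2}T,\qquad \sum_{k_0\le k<T}t_k^2=O\Big(\frac{pu_T^2}T\Big).$$

Hence $r_T\le4k_0/d+O(1/p)+16d^{-1/10}=o(1)$, which forces $T=k_1$. Now (16) with $j=k_0$ shows that, with probability $1-o(1)$,

$$\sum_{k=2}^{k_1}u_k^{-1}=o(1),\qquad \|z^{k_1}\|_2\ge u_{k_1}/\sqrt n\ge n^{p/80}. \tag{17}$$

*Slow return.* For $k\ge k_1$ put $Y=\langle v^k,z^k\rangle/\|z^k\|_2^2$. Then

$$\|z^{k+1}\|_2\ge(1-Y)\|z^k\|_2,\qquad |Y|\le h_kp\sqrt{k+3}\le\tfrac12,\qquad E_k|Y|\le3h_k .$$

It follows that $E_k\|z^{k+1}\|_2^{-1}\le\big(1+\frac{12}{k+1}\big)\|z^k\|_2^{-1}$. Given the past at time $k_1$, we thus have $E\|z^k\|_2^{-1}\le k^{12}\|z^{k_1}\|_2^{-1}$.

Take $N=\lfloor n^{p/1200}\rfloor$. Use (14) and (17) for $k\le k_1$. For $k>k_1$ use $\|g^k\|_1\ge\|z^k\|_2$, the bound $pN^{13}n^{-p/80}=o(1)$, and Markov's inequality. We obtain

$$\sum_{k=2}^N\frac{3p}{\|g^k\|_1}=o(1)\qquad\text{with probability }1-o(1). \tag{18}$$

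*Conclusion.* The first step leaves three of the four copies untouched. While they remain so, the gradient on them has l1-norm $\frac34\|g^1\|_1\le3p$. The $k$-th term of (18) is known before step $k$ and bounds the conditional probability that this step is the first to touch them.

For any $\eta>0$, the probability of touching them by step $N$ is therefore at most $\eta$ plus the probability that the sum in (18) exceeds $\eta$. So it is $o(1)$. If they stay untouched, then $\|\nabla f(y^k)\|_1^2\ge\frac9{16}\|g^1\|_1^2$ for every $k\le N$, and (12) fails. ∎

**Proof of (b).** Take $L=3\mu$. Since $\|A\|_{1\to1}\le\sqrt sL$, we always have $\|g^k\|_1\le k^{6\sqrt s}\|g^1\|_1$. For $k\ge3n$,

$$E_kf(x^{k+1})\le f(x^k)-h_k\big(1-\tfrac12nLh_k\big)\|g^k\|_2^2\le f(x^k).$$

Hence $\sup_kE\|g^k\|_1^2\le(3n)^{12\sqrt s+1}\|g^1\|_1^2$. Now apply (13), the bound $\|\nabla f(y)\|_1^2\le2nL(f(y)-f(x^*))$, and Markov's inequality. ∎

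Changing the averaging weights or the frequency of the test does not help in (a), since every linear combination of the iterates vanishes on three of the four copies. The constant step $h=1/(nL)$ does repair the scheme: the mean error then contracts by a factor $1-1/(n\kappa)$ per step. This is the usual guarantee for uniform sampling, and Sections 2 and 3 describe the cost of removing $n$ from it.

### Appendix

Here we compare the results with what is known about randomized solvers for $Ax=b$.

The closest earlier negative result known to us concerns the Ulam–von Neumann estimator. Ji, Mascagni and Li [11] showed that no choice of transition probabilities makes it converge when the entrywise absolute value of the iteration matrix has spectral radius above one. That estimator uses independent walks. In process (2) contributions of opposite sign can cancel, the sampling is adaptive, and convergence is possible. Theorem 1 gives its exact cost. The role of such cancellation is familiar from the sign problem in quantum Monte Carlo [12].

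On the positive side, Weare and Webber [13] obtained dimension-free bounds for a randomly sparsified Richardson iteration under an l1-contraction assumption. Our thinning step is the standard Russian roulette of this literature. The dependence of the heat flow on a tree on the choice of $l_p$-norm, which underlies (5), is also classical [14].

Andoni, Krauthgamer and Pogrow [15] proved a polynomial query lower bound for computing one component of the solution of a sparse, well-conditioned positive definite system. Their bound applies to all algorithms and does not restrict $\|x^*\|_1$. Our examples are easy for the Frank–Wolfe method, so they isolate the effect of unbiasedness.

An initial overshoot of stochastic gradient methods with long early steps is well known [16]. In Theorem 3 the growth continues for order $n/s$ steps, long after $h_k$ has fallen below $1/L$. A related spreading of sparse errors produces exponential hitting times under stochastic rounding [17].

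Three restrictions should be kept in mind. First, the example in Theorem 1 has dimension exponential in $N$, so that theorem concerns dimension-free guarantees only. Second, Theorems 1 and 2 concern mean error. They do not extend to bounds in probability for the whole class (2), because such a method can imitate a greedy step with probability close to one and compensate with a rare, very long jump. Third, momentum and minibatches computed at a common point lie outside (2).
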